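\documentclass[11pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hw}{\mathcal{H}_w}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Limits to the Smoothness of the American Put \\ on a Zero Coupon Bond \\ in One-Factor Heath-Jarrow-Morton Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the price $V(t,h)$ of an American Put on a Zero Coupon Bond, both maturing at $T$, in one-factor Heath-Jarrow-Morton models on Filipovi\'c's space of forward curves. Chiarolla and De Angelis proved that $V$ is locally Lipschitz in the time $t$ and in the curve $h$.

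First we construct a smooth volatility, uniformly as close as we wish to that of Ho and Lee on the relevant maturities, for which $V$ fails to be differentiable both in $t$ and in $h$. Then we take a deterministic volatility $\sigma$ in the domain of the shift generator and set $\Sigma(x)=\int_0^x\sigma$. We show that $V$ is $C^1$ before maturity if and only if $\Sigma$ neither changes sign on $[0,T]$ nor vanishes identically near $0$. If $\Sigma>0$ on $(0,T]$, the gradient in $h$ is locally Lipschitz when $\sigma(0)>0$, whereas its optimal local H\"older exponent is $2/(4b+1)$ when $\sigma$ has a zero of order $b\ge1$ at the origin.
\end{abstract}
\textbf{MSC2010 Classification:} 91G30, 60G40, 35R35, 35R15.
\vspace{8pt}

\noindent\textbf{Key words:} American Bond options, HJM model, optimal stopping, smooth fit, optimal regularity, degenerate obstacle problems.

\section{Introduction}

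The hedging ratios of an option are derivatives of its price. For American options their existence at the exercise boundary is known as \emph{smooth fit}, and their modulus of continuity measures how sensitive the hedge is to an error in the market data. Both questions are harder when the data form a whole curve, since the noise then acts in very few of the available directions.

Consider the American Put with strike $K$ and maturity $T$ on the Zero Coupon Bond with the same maturity, in the Heath-Jarrow-Morton (HJM) model \cite{HJM}. Its price $V(t,h)$ is a function of time and of the forward curve $h$. Chiarolla and De Angelis \cite{CD} proved that $V$ is locally Lipschitz in both variables (cf.~Theorem 3.3 therein). From this they obtained first order Gauss-Sobolev estimates, a variational inequality and an optimal exercise time. Here we ask how far their regularity theorem can be improved. With zero volatility $V$ obviously has corners, so the question is how much smoothness the noise provides.

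In finite dimensions much is known. De Angelis and Peskir \cite{DP} derive global $C^1$ regularity from probabilistic regularity of the stopping boundary, and \cite{CDP} proves $C^1$ regularity for a Put on a stock with a stochastic short rate. Bond options in a short rate model are treated as a parabolic free-boundary problem in \cite{Yang}. For degenerate operators of Kolmogorov type, the optimal intrinsic regularity is found in \cite{FNPP}. It is also known that the time derivative may jump at irregular boundary points (cf.~\cite{BDM} and the introduction of \cite{DP}).

In Hilbert spaces the viscosity and variational approaches of \cite{GS}, \cite{BM}, \cite{CD2} do not give differentiability at every point. A smooth-fit principle for a class of infinite horizon problems is proved in \cite{FFRR}. The closest finite horizon result that we know of is due to Bolli and Ferrari \cite{BF}, who obtain a locally H\"older gradient when the transition semigroup is smoothing. That hypothesis fails in the model of \cite{CD}, where the long rate $h(\infty)$ is constant along every path.

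We give three answers for one-factor models. The first is that smoothness and uniform positivity of the volatility do not improve the Lipschitz estimates to differentiability. For any $0<v_0<v_1$ we construct a model whose volatility is flat on the relevant maturities, lies between $v_0$ and $v_1$ there, and depends smoothly on two benchmark forward rates, while $V$ has a corner both in $t$ and in $h$ (Theorem \ref{th-ell}).

The other two concern a deterministic volatility $\sigma$ in the domain of the shift generator. Let $\Sigma(x)=\int_0^x\sigma$ be the bond volatility. Then $V$ is $C^1$ for $t<T$ exactly when $\Sigma$ neither changes sign on $[0,T]$ nor vanishes identically near $0$ (Theorem \ref{th-C1}). If $\Sigma>0$ on $(0,T]$, the largest $\alpha\le1$ for which the gradient of $V(t,\cdot)$ is locally $\alpha$-H\"older is
\begin{equation}\label{alpha}
\alpha=1\quad\text{if }\sigma(0)>0,\qquad\quad \alpha=\frac{2}{4b+1}\quad\text{if $\sigma$ has a zero of order $b\ge1$ at $0$}
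\end{equation}
(Theorems \ref{th-up} and \ref{th-low}). For a simple zero the price is thus of class $C^{1,2/5}$ and of no higher H\"older class.

Our corners come from the familiar mechanism of a piece of the exercise region that disappears. The work lies in producing such a piece when the payoff and the arbitrage-free dynamics are given and only the initial curve is free. The positive results rest on a quantitative form of the classical argument for smooth fit (cf.~\cite{Dixit}), by which waiting for a time $\delta$ at a corner gains $\sqrt\delta$ and costs $\delta$.

Section 2 describes the model. In Section 3 we reformulate the pricing problem and state a criterion for corners, which is applied in Section 4. Section 5 characterizes differentiability for deterministic volatilities and Section 6 establishes \eqref{alpha}. The criterion is proved in the appendix.

\section{The interest rate model}

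Let $w:\R_+\to[1,\infty)$ be non-decreasing and $C^1$, with $w^{-1/3}\in L^1(\R_+)$. As in \cite{Fil} and \cite{CD}, $\Hw$ is the Hilbert space of absolutely continuous curves with
\[
\|h\|_w^2:=|h(0)|^2+\int_0^\infty|h'(x)|^2w(x)dx<\infty,
\]
and $\Hw^0$ is the subspace of curves vanishing at infinity. One has
\begin{equation}\label{emb}
\|h\|_\infty\le C\|h\|_w,\qquad |h(x)-h(y)|\le\|h\|_w|x-y|^{1/2}.
\end{equation}
The shifts $S(t)h=h(t+\cdot)$ form a $C_0$-semigroup with generator $Ah=h'$ and $D(A)=\{h\in\Hw:h'\in\Hw\}$. We work with the augmented filtration $(\F_t)$ of a real Brownian motion $B$, and we write $X^*_t:=\sup_{u\le t}|X_u|$ for a real process $X$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The volatility is $\sigma(h)=\phi(h)\nu$, where $\nu\in D(A)\cap\Hw^0$ and $\phi:\Hw\to\R$ is Lipschitz and lies between two positive constants.
\end{ass}

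These volatilities satisfy Assumption 2.3 of \cite{CD}. The further hypotheses used in Section 5.3 of that paper force $\sigma$ to take values in $D(A)$. They hold here, with $\nu$ an eigenvector of the covariance operator, whenever $\phi$ is $C^1$.

Set $\Sigma(x):=\int_0^x\nu(y)dy$. Then $\nu\Sigma\in\Hw$, and the forward curve $r=r^h$ is the mild solution of
\[
dr_t=\big[Ar_t+\phi(r_t)^2\nu\Sigma\big]dt+\phi(r_t)\nu\,dB_t,\qquad r_0=h.
\]
It depends continuously on $h$ in every $L^p(\Omega;C([0,T];\Hw))$, $p<\infty$ (cf.~\cite{CD}, Section 2). With $M_t:=\int_0^t\phi(r_u)dB_u$, an integration by parts gives
\begin{equation}\label{repr}
r_t=S(t)h+M_t\nu+\int_0^tS(t-u)\big(M_u\nu'+\phi(r_u)^2\nu\Sigma\big)du .
\end{equation}
Hence $\|r_t\|_w\le C(1+\|h\|_w+M_t^*)$ on bounded time intervals. The bond price and the discount factor are
\[
P(\theta,h):=e^{-\int_0^\theta h(x)dx},\qquad \Theta_t=\Theta^h_t:=e^{-\int_0^tr^h_u(0)du},
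\]
and $\Theta_tP(\theta-t,r_t)$, $t\le\theta$, is a martingale. Since $M^*_T$ has Gaussian tails, the suprema over $[0,T]$ of $\|r_t\|_w$, $\Theta_t$ and $1/\Theta_t$ have moments of all orders, uniformly for $h$ in bounded sets. We use this without further mention.

\section{The pricing problem and a criterion for corners}

Fix $0<K<1$. By time-homogeneity the option price with time to maturity $\theta\le T$ is
\[
V(T-\theta,h)=\sup_{\tau\le\theta}\E\big\{\Theta_\tau[K-P(\theta-\tau,r_\tau)]^+\big\}.
\]
It is convenient to add the bond to the option. Optional sampling gives
\begin{equation}\label{U}
U(\theta,h):=V(T-\theta,h)+P(\theta,h)=\sup_{\tau\le\theta}\E\big\{\Theta_\tau\big(K\vee P(\theta-\tau,r_\tau)\big)\big\}
=\sup_{\tau\le\theta}\E\big\{\kappa_\theta(\tau)\Theta_\tau\big\},
\end{equation}
where $\kappa_\theta=K$ on $[0,\theta)$ and $\kappa_\theta(\theta)=1$. For the last equality, replace $\tau$ by $\theta$ when $P(\theta-\tau,r_\tau)>K$. Optimality will always refer to the last supremum. Since $P$ is $C^1$, and smooth in $h$, it suffices to study $U$.

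The function $U$ is continuous by \cite{CD}, Theorem 3.3, and $U\ge K\vee P$. Define the exercise region $\cS:=\{(\theta,h)\in(0,T]\times\Hw:U(\theta,h)=K\}$. Then
\begin{equation}\label{far}
(\theta,h)\in\cS\quad\Longrightarrow\quad\theta\,\|h\|_\infty\ge\log(1/K).
\end{equation}
We use the following standard facts (cf.~\cite{EK}, \cite{PS} and \cite{CD}, Theorem 6.3). The Snell envelope $Y_t:=\Theta_tU(\theta-t,r_t)$ is a continuous supermartingale. It is a martingale between any stopping time and the next visit of $(\theta-t,r_t)$ to $\cS$, or up to $\theta$ if there is no such visit. The smallest optimal stopping time is
\[
\tau^*(\theta,h):=\inf\{t\ge0:(\theta-t,r^h_t)\in\cS\}\wedge\theta .
\]

Fix a smooth curve $k_0$ equal to $1$ on $[0,T]$ and to $0$ on $[T+1,\infty)$.
\begin{definition}
A point $(\theta,g)\in\cS$ with $\theta<T$ is a \emph{corner} if
\[
\liminf_{\eps\downarrow0}\frac{U(\theta+\eps,g)-K}{\eps}>0\qquad\text{and}\qquad\liminf_{\eps\downarrow0}\frac{U(\theta,g-\eps k_0)-K}{\eps}>0 .
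\]
\end{definition}
\noindent Points of $\cS$ are minima of $U$. Therefore at a corner $V(\cdot,g)$ is not differentiable at $T-\theta$, and $V(T-\theta,\cdot)$ is not G\^ateaux differentiable at $g$.

Corners can be detected from European prices. Given $0<s<\theta<T$, define the continuous functions
\begin{equation}\label{Eq}
E_q(t,g):=\E\big\{\Theta^g_{s-t}\big(K\vee qP(\theta-s,r^g_{s-t})\big)\big\},\qquad t<s,\quad q\in\{K,1\}.
\end{equation}
Thus $E_1$ is the price of the bond maturing at $\theta$ together with a European Put expiring at $s$.

\begin{prop}\label{crit}
Let $\phi(h)$ depend only on the restriction of $h$ to $[T+1,\infty)$. Suppose that there are $0<s<\theta<T$, $h\in\Hw$ and $x_-<0<x_+$ such that
\begin{itemize}
\item[\textbf{(1)}] $E_1(0,h)<E_1(0,h+x_-\nu)\wedge E_1(0,h+x_+\nu)$;
\item[\textbf{(2)}] $\PP\big(P(\theta-s,r_s^{h+x\nu})>K\big)>0$ for all $x\in[x_-,x_+]$.
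\end{itemize}
Then there exists a corner.
\end{prop}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Corners under a uniformly positive volatility}

A rise of all rates lowers $E_1$ through discounting. To obtain (1) we let a small rise raise the volatility permanently. The slope of the curve, which accumulates the realized variance, serves as the memory.

\begin{theorem}\label{th-ell}
Let $0<v_0<v_1$ and let $\nu\in D(A)\cap\Hw^0$ be equal to $1$ on $[0,2T+2]$. There is $f\in C^\infty(\R^2;[v_0,v_1])$, with bounded derivatives of all orders, such that the model with volatility
\[
\sigma(h)=f\big(h(T+1),h(T+2)\big)\,\nu
\]
has a corner.
\end{theorem}
\begin{proof}
Take $s=T/4$, $\theta=T/2$, $\beta:=(v_1^2+v_0^2)/2$ and $d:=(v_1^2-v_0^2)/2$. Fix $h\in\Hw$ with $h(y)=-\frac\beta2(y-T-1)(y-T-2)$ on $[T+1,2T+2]$. For any $\phi$, the solution starting from $h+x\nu$ satisfies
\begin{equation}\label{HL}
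r_t(y)=h(y+t)+x+M_t+\int_0^t\phi(r_u)^2(y+t-u)du,\qquad y+t\le 2T+2 .
\end{equation}
Denote by $E^{v}(g)$ the value of $E_1(0,g)$ in the model $\phi\equiv v$. Under the $s$-forward measure of that model, $P(\theta-s,r^g_s)$ is lognormal, its mean does not depend on $v$, and its logarithm has variance $v^2(\theta-s)^2s$. Hence $E^v(g)$ is strictly increasing in $v$, and we may fix $x_+>0$ with
\begin{equation}\label{vega}
E^{v_1}(h+x_+\nu)>E^{v_0}(h).
\end{equation}

Let $\chi:\R\to[-1,1]$ be smooth, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $\zeta:\R\to[-2,2]$ be smooth, equal to $-2$ on $(-\infty,x_+/3]$ and to $2$ on $[2x_+/3,\infty)$. For $\eta>0$ define $f>0$ by
\[
f(y_1,y_2)^2:=\beta+d\,\chi\Big(\frac{y_2-y_1}{\eta}+\zeta(y_1)\Big).
\]
Set $X_t:=r_t(T+1)$ and $Z_t:=r_t(T+2)-r_t(T+1)$. By \eqref{HL}, for $t\le T$,
\[
|X_t-x|\le|M_t|+Ct,\qquad Z_0=0,\qquad Z_t'=\phi(r_t)^2-\beta=d\,\chi\big(Z_t/\eta+\zeta(X_t)\big),
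\]
with $C$ independent of $\eta$. The event that $|X_t-x|<x_+/3$ for all $t\le3\eta/d$ has probability tending to $1$ as $\eta\to0$.

If $x=0$, then on this event $Z'=-d$ until $Z$ reaches $-3\eta$. From then on $Z'=-d$ whatever $X$ does. So $\phi(r_t)=v_0$ on $[0,T]$, and by \eqref{repr} the path coincides with that of the model $\phi\equiv v_0$. If $x=x_+$, the same argument gives $\phi(r_t)=v_1$ on $[0,T]$. The payoffs are bounded in $L^2$ uniformly in $\eta$, hence
\[
E_1(0,h)\to E^{v_0}(h),\qquad E_1(0,h+x_+\nu)\to E^{v_1}(h+x_+\nu)\qquad\text{as }\eta\to0 .
\]
By \eqref{vega} we can fix $\eta$ with $E_1(0,h)<E_1(0,h+x_+\nu)$. Since $E_1(0,h+x\nu)\ge P(\theta,h)e^{-x\theta}$, condition (1) of Proposition \ref{crit} holds for $x_-$ negative enough.

By \eqref{HL}, $\log P(\theta-s,r_s)+(\theta-s)M_s$ is bounded. Moreover $M_s$ is a Brownian motion evaluated at a time in $[v_0^2s,v_1^2s]$, so it is not essentially bounded from below. This gives (2).
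\end{proof}

\section{Differentiability for deterministic volatilities}

In this section and the next $\phi\equiv1$, so that $\sigma=\nu\in D(A)\cap\Hw^0$. Writing $\tilde h:=h+\Sigma^2/2$, we have
\begin{equation}\label{gauss}
\Theta_t=\exp\Big(-\int_0^t\tilde h(u)du-I_t\Big),\qquad I_t:=\int_0^t\Sigma(t-u)dB_u=\int_0^t\sigma(t-u)B_udu ,
\end{equation}
and $r_t^g-r_t^h=S(t)(g-h)$. We set $\xi:=B_T^*$. The symbol $C_h$ denotes any constant of the form $Ce^{C\|h\|_w}$ with $C$ depending only on $K,T,w,\sigma$. In particular $C_h^{-1}e^{-C\xi}\le\Theta_t\le C_he^{C\xi}$ on $[0,T]$, and $\theta\ge1/C_h$ on $\cS$ by \eqref{far}.

\subsection{Some estimates}

The first lemma allows us to ignore the discount factor in moments of stopping times.
\begin{lemma}\label{weights}
For $p>0$ and $\lambda\in\R$ there is $C$ such that, for all stopping times $\tau\le T$,
\[
C^{-1}\E\{\tau^p\}\le\E\{e^{\lambda\xi}\tau^p\}\le C\,\E\{\tau^p\}.
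\]
\end{lemma}
\begin{proof}
For the upper bound assume $\lambda\ge0$. By the strong Markov property, $\E\{e^{\lambda\xi}|\F_\rho\}\le Ce^{\lambda B^*_\rho}$ for every stopping time $\rho\le T$. Take $\rho:=\tau\wedge\inf\{t:|B_t|=1\}$. Then $\tau^p\le\rho^p+T^p(B_\rho^*)^{2p}$. Conditioning on $\F_\rho$ and using the Burkholder-Davis-Gundy inequality, we get $\E\{e^{\lambda\xi}\tau^p\}\le C\E\{\rho^p\}\le C\E\{\tau^p\}$. The lower bound follows from $\E\{\tau^p\}^2\le\E\{e^{\lambda\xi}\tau^p\}\E\{e^{-\lambda\xi}\tau^p\}$.
\end{proof}

The second one says that, in the exercise region, an almost optimal rule has little exposure to the noise.
\begin{lemma}\label{delay}
Let $\Sigma\ge0$ on $[0,T]$ and $(\theta,h)\in\cS$. For a stopping time $\tau\le\theta$ set $\Delta:=K-\E\{\kappa_\theta(\tau)\Theta_\tau\}\ge0$. Then, for $0<\delta\le\theta/2$,
\begin{equation}\label{del}
\sqrt\delta\;\E\{\Theta_\tau\Sigma(\tau)\}\le C_h\Big[\Delta+\delta\big(|h(0)|+\sqrt\delta+\E\{\sqrt\tau\}\big)\Big].
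\end{equation}
\end{lemma}
\begin{proof}
Let $\tau',\Theta',\xi'$ be the copies of $\tau,\Theta^h,\xi$ built from the Brownian motion $B_{\delta+\cdot}-B_\delta$. They are independent of $\F_\delta$. By \eqref{gauss},
\[
\Theta_{\delta+u}=\Theta'_u\,e^{-\Sigma(u)B_\delta-R_u},\qquad R_u:=\int_u^{u+\delta}\tilde h(v)dv+\int_0^\delta\sigma(u+\delta-v)B_vdv ,
\]
and \eqref{emb} gives $|R_u|\le C_h\delta(|h(0)|+\sqrt u+\sqrt\delta+B^*_\delta)$ for $u\le T$. Consider the stopping time
\[
\hat\tau:=\delta\ \text{ on }\{B_\delta\ge0\},\qquad\hat\tau:=(\delta+\tau')\wedge\theta\ \text{ on }\{B_\delta<0\}.
\]
On $\{B_\delta\ge0\}$ its payoff is at least $K(1-|R_0|)$.

On $\{B_\delta<0\}$ we have $\kappa_\theta(\hat\tau)\ge\kappa_\theta(\tau')$. The truncation at $\theta$ changes $\log\Theta$ by at most $C_h\delta(1+B_\delta^*+\xi')$. It takes place only if $\tau'>\theta/2$, in which case $1\le C_h\sqrt{\tau'}$. Since $e^y\ge1+y$, the payoff on $\{B_\delta<0\}$ is at least
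\[
\kappa_\theta(\tau')\Theta'_{\tau'}\Big(1-\Sigma(\tau')B_\delta-C_h\delta\big[|h(0)|+\sqrt\delta+B^*_\delta+\sqrt{\tau'}(1+\xi')\big]\Big).
\]
Take expectations, using independence and Lemma \ref{weights} with $p=1/2$. We obtain
\[
K=U(\theta,h)\ge\frac K2+\frac{K-\Delta}2+K\sqrt{\frac{\delta}{2\pi}}\,\E\{\Theta_\tau\Sigma(\tau)\}-C_h\delta\big(|h(0)|+\sqrt\delta+\E\{\sqrt\tau\}\big),
\]
and \eqref{del} follows.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{lemma}\label{unique}
Suppose that $\Sigma\ge0$ on $[0,T]$ and that $\Sigma$ does not vanish identically near $0$. Then $\tau^*(\theta,h)$ is the only optimal stopping time, for all $(\theta,h)\in(0,T]\times\Hw$.
\end{lemma}
\begin{proof}
By the strong Markov property at $\tau^*$, it suffices to show that an optimal $\tau$ is zero when $(\theta,h)\in\cS$. Here $\Delta=0$. Dividing \eqref{del} by $\sqrt\delta$ and letting $\delta\to0$, we find $\Sigma(\tau)=0$ a.s.

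Suppose $\PP(\tau>0)>0$. Pick $s\in(0,\theta)$ with $\Sigma(s)=:3c>0$. Then pick $0<u<v<s$ such that $\Sigma>0$ on $[u,v]$, $v\|\sigma\|_\infty\le c$ and $\PP(\tau>v)>0$. Note that $\{\tau>v\}=\{\tau>u\}$ a.s. For $t\in[v,\theta]$ write
\[
\Theta_t=\hat\Theta_t\exp\Big(-\int_u^v\Sigma(t-y)dB_y\Big),
\]
where $\hat\Theta$ does not involve the increments of $B$ on $[u,v]$. For $x>0$ let $\Gamma_x$ be the event that $|B_y-B_u+x\frac{y-u}{v-u}|\le1$ for all $y\in[u,v]$. It has positive probability and is independent of $\F_u$.

On $\Gamma_x$, by integration by parts, the exponent above equals $\frac{x}{v-u}\int_u^v\Sigma(t-y)dy$ up to an error bounded uniformly in $t$ and $x$. This quantity is at most $cx$ if $\Sigma(t)=0$ and at least $2cx$ if $t=s$. So on $\Gamma_x\cap\{\tau>u\}$,
\[
\E\{\kappa_\theta(\tau)\Theta_\tau|\F_v\}\le Ce^{cx}\,\E\Big\{\sup_{v\le t\le\theta}\hat\Theta_t\Big|\F_u\Big\},\qquad
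\E\{K\Theta_s|\F_v\}\ge C^{-1}e^{2cx}\,\E\{\hat\Theta_s|\F_u\}.
\]
For large $x$ the second bound exceeds the first on an $\F_v$-measurable subset of $\Gamma_x\cap\{\tau>v\}$ of positive probability. Replacing $\tau$ by $s$ there increases the expected payoff, a contradiction.
\end{proof}

\begin{theorem}\label{th-C1}
For a deterministic volatility $\sigma\in D(A)\cap\Hw^0$ the following are equivalent.
\begin{itemize}
\item[\textbf{(1)}] $\Sigma$ does not take both signs on $[0,T]$ and does not vanish identically near $0$.
\item[\textbf{(2)}] $V$ is continuously Fr\'echet differentiable on $[0,T)\times\Hw$.
\item[\textbf{(3)}] $V(t,\cdot)$ is G\^ateaux differentiable on $\Hw$ for every $t\in(0,T)$.
\item[\textbf{(4)}] $V(\cdot,h)$ is differentiable on $(0,T)$ for every $h\in\Hw$.
\end{itemize}
In that case, with $\tau^*=\tau^*(\theta,h)$,
\begin{equation}\label{grad}
DU(\theta,h)k=-\E\Big\{\kappa_\theta(\tau^*)\Theta_{\tau^*}\int_0^{\tau^*}k(x)dx\Big\},\qquad
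\frac{\partial U}{\partial\theta}(\theta,h)=-\E\big\{\Theta_\theta\,r_\theta(0)1_{\{\tau^*=\theta\}}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Clearly (2) implies (3) and (4).\vspace{5pt}

\noindent\emph{Step 1: If (1) fails there is a corner.} Suppose $\Sigma(s)\Sigma(\theta)<0$ for some $0<s<\theta<T$. Then
\[
E_1(0,x\sigma)\ge Ke^{-x\Sigma(s)}\vee e^{-x\Sigma(\theta)}\to\infty\qquad\text{as }x\to\pm\infty .
\]
Also $\log P(\theta-s,r_s)$ is Gaussian with variance $\int_0^s(\Sigma(\theta-u)-\Sigma(s-u))^2du>0$. So Proposition \ref{crit} applies with $h=0$.

Suppose instead that $\Sigma=0$ on $[0,\delta]$, $\delta<T$. If $\theta\le\delta$ and $h$ equals a constant $c>0$ on $[0,T]$, then $U(\theta,h)=K\vee e^{-c\theta}$. There is a corner at $\theta=\delta/2$, $c=\theta^{-1}\log(1/K)$. In both cases (3) and (4) fail.\vspace{5pt}

\noindent\emph{Step 2: A one-sided expansion.} Now assume (1). Changing the signs of $\sigma$ and $B$ if necessary, we take $\Sigma\ge0$. We use an envelope argument. Let $z=(\theta,h)$ and $z'=(\theta',h+k)$ range in a bounded subset of $(0,T]\times\Hw$, and let $\tau=\tau^*(z)$. By \eqref{far} and Markov's inequality,
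\begin{equation}\label{gap}
\PP(\theta-\eps<\tau<\theta)\le C\eps .
\end{equation}
Transfer $\tau$ to $z'$ by setting $\tau':=\tau\wedge\theta'$ on $\{\tau<\theta\}$ and $\tau':=\theta'$ on $\{\tau=\theta\}$. This is a stopping time, $|\tau'-\tau|\le|\theta'-\theta|$ and $\kappa_{\theta'}(\tau')\ge\kappa_\theta(\tau)$. Hence
\begin{equation}\label{transfer}
\E\{\kappa_{\theta'}(\tau')\Theta^{h+k}_{\tau'}\}\ge\E\Big\{\kappa_\theta(\tau)\Theta^h_\tau\Big(1-\int_0^{\tau'}k(x)dx-\int_\tau^{\tau'}r^h_u(0)du\Big)\Big\}.
\end{equation}
Let $G(z)$ be the linear functional on $\R\times\Hw$ defined by the right-hand sides of \eqref{grad}. By \eqref{gap}, the event $\{\theta'<\tau<\theta\}$ contributes $O(|\theta'-\theta|^{3/2})$ to the last term. By \eqref{emb} and \eqref{repr}, the modulus of continuity of $u\mapsto r^h_u(0)$ tends to zero in $L^2$, uniformly for bounded $h$. Therefore
\begin{equation}\label{onesided}
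U(z')-U(z)\ge G(z)(z'-z)-o(\|z'-z\|),
\end{equation}
with a remainder which is uniform on bounded sets.\vspace{5pt}

\noindent\emph{Step 3: Continuity of $G$.} Let $z_n=(\theta_n,h_n)\to z$ and let $\tau_n$ be the transfer of $\tau^*(z_n)$ to $z$. By \eqref{transfer} and the continuity of $U$, the sequence $(\tau_n)$ is maximizing for $z$. Let $\Xi$ be the continuous increasing process in the Doob-Meyer decomposition of $Y$. Then
\[
\E\big\{\Xi_{\tau_n}+Y_{\tau_n}-\kappa_\theta(\tau_n)\Theta_{\tau_n}\big\}\to0 .
\]
The non-negative process $Y-\kappa_\theta\Theta$ is continuous and positive on $[0,\tau^*(z))$. Since $\Xi$ increases only on $\cS$, the time $\inf\{t:\Xi_t>0\}\wedge\theta$ is optimal. By Lemma \ref{unique} it equals $\tau^*(z)$, so $\Xi>0$ on $(\tau^*(z),\theta]$. It follows that $\tau_n$, and with it $\tau^*(z_n)$, converges to $\tau^*(z)$ in probability. By \eqref{gap} also $1_{\{\tau^*(z_n)=\theta_n\}}\to1_{\{\tau^*(z)=\theta\}}$ in probability. Thus $G(z_n)\to G(z)$ in norm. Exchanging $z$ and $z'$ in \eqref{onesided} now gives (2) and \eqref{grad}.
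\end{proof}

\section{The H\"older exponent of the gradient}

We say that $\sigma$ has a zero of order $b\ge1$ at the origin if $\sigma(0)=0$ and $x^{1-b}\sigma'(x)$ has a finite positive limit as $x\downarrow0$. If $\sigma(0)>0$ we set $b:=0$.

\subsection{Stability of the exercise time}

In this subsection $\Sigma>0$ on $(0,T]$, one of the two cases just described occurs, and $\alpha$ is given by \eqref{alpha}. Then $\Sigma(x)\ge cx^{b+1}$ on $[0,T]$ for some $c>0$.

\begin{prop}\label{wait}
Let $(\theta,h)\in\cS$ and $\|k\|_w\le\eps\le1$. Then $\E\{\tau^*(\theta,h+k)\}\le C_h\eps^\alpha$.
\end{prop}
\begin{proof}
Set $\tau:=\tau^*(\theta,h+k)$ and $\ell:=\E\{\tau\}$, and assume $\ell>0$. Let $\Theta=\Theta^h$ and let $\Delta$ be as in Lemma \ref{delay}. From $K\le U(\theta,h+k)\le K-\Delta+C\eps\,\E\{\Theta_\tau\tau\}$ and Lemma \ref{weights} we get $\Delta\le C_h\eps\ell$. Lemmas \ref{weights} and \ref{delay} then give
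\begin{equation}\label{key}
\sqrt\delta\;\E\{\tau^{b+1}\}\le C_h\big[\eps\ell+\delta\big(|h(0)|+\sqrt\delta+\sqrt\ell\,\big)\big],\qquad0<\delta\le\theta/2 .
\end{equation}
If $b=0$, take $\sqrt\delta=\gamma\ell$ with a sufficiently small $\gamma$ of the form $1/C_h$. The term containing $\delta$ on the right is absorbed by the left-hand side, and $\ell\le C_h\eps$.

Let $b\ge1$. We first bound $h(0)$, which is non-negative because $KP(t,h)\le U(\theta,h)=K$ for $t<\theta$. Now $|I_t|\le Ct^2\xi$. By \eqref{emb}, $|\int_0^t\tilde h-h(0)t|\le C(1+\|h\|_w)t^{3/2}$, and by \eqref{far}, $\kappa_\theta(t)\le K+C_ht^{3/2}$. Consequently
\[
\kappa_\theta(t)\Theta_t\le K-C_h^{-1}h(0)\,t+C_he^{C\xi}t^{3/2},\qquad t\le\theta .
\]
Set $L:=(\E\{\tau^{3/2}\}/\ell)^2$. Evaluating the last inequality at $\tau$ and using Lemma \ref{weights}, we obtain
\[
h(0)\le C_h\big(\Delta+\E\{\tau^{3/2}\}\big)/\ell\le C_h\big(\eps+\sqrt L\big).
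\]
Jensen's inequality under $\PP$ and under $\ell^{-1}\tau\,d\PP$ gives $\ell\le L\le T$ and $\E\{\tau^{b+1}\}\ge\ell L^b$.

If $\sqrt L\le\eps$, then $\ell\le\eps^2$ and we are done. Otherwise $h(0)\le C_h\sqrt L$. Take $\sqrt\delta=\gamma\ell L^{b-1/2}$, with $\gamma$ of the form $1/C_h$ and so small that $\delta\le L\wedge\frac\theta2$. Then \eqref{key} yields
\[
\gamma\ell^2L^{2b-1/2}\le C_h\big[\eps\ell+\gamma^2\ell^2L^{2b-1/2}\big],
\]
with $C_h$ independent of $\gamma$. Decreasing $\gamma$, we conclude that $\ell^{2b+1/2}\le\ell L^{2b-1/2}\le C_h\eps$. Since $2b+1/2=1/\alpha$, this is the claim.
\end{proof}

\begin{theorem}\label{th-up}
Let $\sigma\in D(A)\cap\Hw^0$ be deterministic with $\Sigma>0$ on $(0,T]$. Suppose that $\sigma(0)>0$ or that $\sigma$ has a zero of order $b\ge1$ at the origin, and let $\alpha$ be as in \eqref{alpha}. There is $C$ such that, for all $\theta=T-t\in(0,T]$ and $h,g\in\Hw$,
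\[
\E\big|\tau^*(\theta,h)-\tau^*(\theta,g)\big|+\big\|DV(t,h)-DV(t,g)\big\|_w\le Ce^{C(\|h\|_w+\|g\|_w)}\|h-g\|_w^\alpha .
\]
\end{theorem}
\begin{proof}
Set $\eps:=\sup_{u\le T}\|S(u)(g-h)\|_w\le C\|g-h\|_w$. Since $\|DU(\theta,h)\|_w\le C_h$, we may assume $\eps\le1$. Write $\tau_h,\tau_g$ for the two optimal times, $Y^h,Y^g$ for the Snell envelopes, and $\rho:=\tau_h\wedge\tau_g$.

On $\{\tau_h<\tau_g\}$ we have $(\theta-\rho,r^h_\rho)\in\cS$ and $\|r^g_\rho-r^h_\rho\|_w\le\eps$. Apply Proposition \ref{wait} and Lemma \ref{weights} conditionally on $\F_\rho$ to get
\begin{equation}\label{after}
\E\big\{(1+\Theta^g_{\tau_g})(\tau_g-\rho)\big\}\le C\eps^\alpha\,\E\big\{(1+\Theta^g_\rho)e^{C\|r^h_\rho\|_w}\big\}\le C_h\eps^\alpha .
\end{equation}
The same holds with $h$ and $g$ exchanged, which proves the bound on the exercise times. By \eqref{grad} and the martingale property of $Y^g$,
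\[
-DU(\theta,g)k=\E\Big\{Y^g_\rho\int_0^\rho k(x)dx\Big\}+\E\Big\{\kappa_\theta(\tau_g)\Theta^g_{\tau_g}\int_\rho^{\tau_g}k(x)dx\Big\},
\]
and likewise for $h$. The second terms are bounded by $C_h\eps^\alpha\|k\|_w$ thanks to \eqref{after}. The first terms differ by at most $C_h\eps\|k\|_w$, because $e^{-C\eps}\le Y^g/Y^h\le e^{C\eps}$. Finally $DP(\theta,\cdot)$ satisfies the required estimate by direct computation.
\end{proof}

\subsection{Sharpness of the exponent}

The lower bound needs no sign condition. It uses curves for which exercise at time $0$ and exercise at a small time $\ell$ are almost equally good, while the times in between are as unattractive as \eqref{emb} allows.

\begin{theorem}\label{th-low}
Let $\sigma\in D(A)\cap\Hw^0$ be deterministic, with $\sigma(0)=0$ and $|\sigma'(x)|\le Cx^{b-1}$ on $[0,T]$ for some $b\ge1$. Set $\alpha=2/(4b+1)$. For every $t<T$ there is $h_*\in\Hw$ such that $V(t,\cdot)$ is not of class $C^{1,\alpha'}$ in any neighborhood of $h_*$, for any $\alpha'>\alpha$.
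\end{theorem}
\begin{proof}
Set $\theta:=T-t$. From now on $t$ denotes running time.\vspace{5pt}

\noindent\emph{Step 1: A sufficient condition for exercise.} We claim that, for $\Lambda$ large enough,
\begin{equation}\label{suff}
\theta'\in[\theta/2,\theta]\ \text{ and }\ \tilde g(x)\ge2\Lambda x\text{ on }[0,\theta']\quad\Longrightarrow\quad(\theta',g)\in\cS .
\end{equation}
Indeed, let $e^{-\Lambda\theta^2/8}\le K$ and $\bar t:=t\wedge\Lambda^{-1/2}$. Since $|I_t|\le Ct^2\xi$, for $t\le\theta'$ we have
\[
\kappa_{\theta'}(t)\Theta^g_t\le Ke^{-\Lambda t^2/2}\big(1+Ct^2e^{C\xi}\big)\le K\big(1-\tfrac13\Lambda\bar t^{\,2}+Ce^{C\xi}\bar t^{\,2}\big).
\]
By Lemma \ref{weights}, the expectation at a stopping time $\tau$ is at most $K-K(\Lambda/3-C)\E\{\bar\tau^2\}$, with $C$ independent of $\Lambda$. This proves the claim. Fix such a $\Lambda\ge\|\sigma'\|_\infty$.\vspace{5pt}

\noindent\emph{Step 2: The curves.} Choose $h_*\in\Hw$ with $\tilde h_*(x)=4\Lambda x$ on $[0,T]$. Let $\zeta$ be smooth, equal to $y(y-1)^2$ on $[0,2]$, non-decreasing on $[2,3]$ and constant afterwards. Let $\chi\ge0$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\eta\in(0,1)$ and small $\ell>0$ define
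\[
\psi(t):=\eta\ell^{3/2}\zeta(t/\ell)+2\Lambda t^2\chi(t/\ell),\qquad h_\ell(x):=h_*(x)+\psi'(x)-4\Lambda x .
\]
The difference $h_\ell-h_*$ is supported in $[0,3\ell]$, and $\|h_\ell-h_*\|_w\le C(\eta+\sqrt\ell)$. Starting from $h_\ell$ we have $\Theta_t=e^{-\psi(t)-I_t}$, and
\begin{equation}\label{psi}
\psi(\ell)=0,\qquad\eta\ell^{-3/2}t(t-\ell)^2\le\psi(t)\le1\ \text{ on }[0,2\ell],\qquad\psi'(t)\ge4\Lambda t\ \text{ for }t\ge2\ell .
\end{equation}

\noindent\emph{Step 3: An upper bound for $U$.} We show that, for small $\ell$,
\begin{equation}\label{upper}
U(\theta,h_\ell)\le K+C_\eta\ell^{2b+3/2}.
\end{equation}
On $\{B^*_{2\ell}\le1\}$ the curve $g=r_{2\ell}$ satisfies, for $x\le\theta-2\ell$,
\[
\tilde g(x)=\psi'(x+2\ell)+\sigma(x)B_{2\ell}+\int_0^{2\ell}\sigma'(x+2\ell-u)B_udu\ge(4\Lambda-\|\sigma'\|_\infty)(x+2\ell)\ge2\Lambda x .
\]
So $\tau^*\le2\ell$ on this event, by \eqref{suff}. With $\tau:=\tau^*\wedge2\ell$ it follows that $U(\theta,h_\ell)\le K\E\{\Theta_\tau\}+Ce^{-c/\ell}$.

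For $p\in[0,1]$ and $y\in\R$ one has $e^{-p-y}\le1-p/4-y+2y^2e^{|y|}$. Moreover $I^*_{2\ell}\le C\ell^{b+1}B^*_{2\ell}$. As in the dual method of \cite{Rog}, we add the centered martingale $N_t:=\int_0^{t\wedge\ell}\Sigma(\ell-u)dB_u$ and maximize along each path:
\begin{equation}\label{dual}
\E\{\Theta_\tau\}\le1+\E\Big\{\sup_{t\le2\ell}\big(N_t-I_t-\tfrac14\psi(t)\big)\Big\}+C\ell^{2b+3}.
\end{equation}
Integration by parts gives
\[
N_t-I_t=\begin{cases}\Sigma(\ell-t)B_t+\int_0^t\big(\sigma(\ell-u)-\sigma(t-u)\big)B_udu,&t\le\ell,\\[4pt]
-\int_\ell^t\int_0^v\sigma'(v-u)B_u\,du\,dv,&t\ge\ell .\end{cases}
\]
Hence $|N_t-I_t|\le C\ell^b|t-\ell|B_t^*$ on $[0,2\ell]$. By \eqref{psi}, the supremum in \eqref{dual} restricted to $t\le\ell/2$ is at most
\[
\sup_{t\ge0}\big(C\ell^{b+1}B_t^*-\tfrac{\eta}{16}\ell^{1/2}t\big).
\]
By Brownian scaling this has expectation $C\eta^{-1}\ell^{2b+3/2}$. On $[\ell/2,2\ell]$ the supremum is at most
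\[
\sup_{y\ge0}\big(C\ell^bB^*_{2\ell}\,y-\tfrac\eta8\ell^{-1/2}y^2\big)=C\eta^{-1}\ell^{2b+1/2}(B^*_{2\ell})^2,
\]
whose expectation has the same order. This proves \eqref{upper}.\vspace{5pt}

\noindent\emph{Step 4: A second difference.} Identify $\eps>0$ with the constant curve, whose norm is $\eps$. Immediate exercise gives $U(\theta,h_\ell+\eps)\ge K$. Exercise at time $\ell$ gives $U(\theta,h_\ell-\eps)\ge Ke^{\eps\ell}\E\{e^{-I_\ell}\}\ge K(1+\eps\ell)$. Take $\eps:=4C_\eta K^{-1}\ell^{2b+1/2}$. By \eqref{upper},
\[
U(\theta,h_\ell+\eps)+U(\theta,h_\ell-\eps)-2U(\theta,h_\ell)\ge\tfrac12K\eps\ell=c_\eta\,\eps^{1+\alpha},\qquad c_\eta>0 .
\]
Given a ball around $h_*$, fix $\eta$ so that the ball contains these three curves for all small $\ell$. If $U(\theta,\cdot)$ were $C^{1,\alpha'}$ there, the left-hand side would be $O(\eps^{1+\alpha'})$. Letting $\ell\to0$ we find $\alpha'\le\alpha$.
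\end{proof}

\begin{remark}
Every $\sigma\in D(A)$ has a bounded derivative. So, whenever $\sigma(0)=0$, Theorem \ref{th-low} applies with $b=1$ and the exponent is at most $2/5$. For an illustration take $w(x)=(1+x)^4$ and $a>0$. The Hull-White volatility $e^{-ax}$ gives a price which is locally $C^{1,1}$ in the curve. The humped volatility $xe^{-ax}$ gives the exact exponent $2/5$. The twist $(1-2ax)e^{-ax}$ gives corners once $T$ is large enough.

If $\Sigma\ge0$ touches zero at a positive maturity, Theorem \ref{th-C1} still decides differentiability, but we have not determined the optimal exponent.
\end{remark}

\appendix
\section*{Appendix}
\section{Proof of Proposition \ref{crit}}\label{app}
\renewcommand{\theequation}{A-\arabic{equation}}

\begin{proof}
We modify the short end of $h$ so that, in effect, only the dates $0$, $s$ and $\theta$ compete. Then we select the last exercise point in a compact set of states which the process does not leave at once.\vspace{5pt}

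\noindent\emph{Step 1: A compact set of states.} By (1) there is $\lambda>0$ with
\[
\lambda E_1(0,h)<K<\lambda E_1(0,h+x_\pm\nu).
\]
By (2), $E_1>E_K$ at $(0,h+x\nu)$ for $x\in[x_-,x_+]$. For $\delta\in(0,s/2)$ let $\cT$ be the set of triples $(t,x,g)$ with $t\in[0,\delta]$, $x\in[x_-,x_+]$ and
\[
g=S(t)h+x\nu+\int_0^tS(t-u)\big(m_u\nu'+a_u\nu\Sigma\big)du
\]
for some measurable functions $m$ and $a$ with values in $[x_-,x_+]$ and $[0,\sup\phi^2]$. The maps $u\mapsto S(u)\nu'$ and $u\mapsto S(u)(\nu\Sigma)$ are continuous. So convergence of $t$ and weak$^*$ convergence of $(m,a)$ imply norm convergence of the integral, and $\cT$ is compact.

Let $(t,x,g)\in\cT$ and start the process from $g$. By \eqref{repr} and the identity $S(u)\nu=\nu+\int_0^uS(u-v)\nu'dv$,
\begin{equation}\label{inv}
(t+u,\,x+M_u,\,r^g_u)\in\cT\quad\text{until $t+u$ reaches $\delta$ or $x+M_u$ reaches $\{x_-,x_+\}$}.
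\end{equation}
As $\delta\to0$, $g-h-x\nu\to0$ uniformly on $\cT$. We may therefore fix $\delta$ and $c>0$ such that, on $\cT$,
\begin{equation}\label{tube}
\lambda(E_1-E_K)(t,g)\ge2c,\qquad\text{and}\qquad\lambda E_1(t,g)>K\ \text{ if $x$ is within $c$ of $x_-$ or $x_+$}.
\end{equation}

\noindent\emph{Step 2: Modification of the curve.} Take smooth functions $\psi_0,\psi$ on $\R_+$, constant on $[T+1,\infty)$, such that
\begin{gather*}
\psi_0=0\text{ on }[0,\delta],\qquad\psi_0(s)=\psi_0(\theta)=-\log\lambda,\\
\psi(0)=\psi(s)=\psi(\theta)=0,\qquad\psi>0\text{ elsewhere in }[0,\theta],\qquad\psi'(0)>0>\psi'(\theta).
\end{gather*}
Set $\psi_n:=\psi_0+n\psi$. Adding a shift of $\psi_n'$ to a curve does not change $\phi$. Hence the solution starting from $g+S(t)\psi_n'$ is $r^g_u+S(t+u)\psi_n'$, and
\begin{gather*}
W_n(t,g):=e^{-\psi_n(t)}U\big(\theta-t,g+S(t)\psi'_n\big)=\sup_{\tau\le\theta-t}\E\{Z_n(\tau)\},\\
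Z_n(\tau):=\kappa_\theta(t+\tau)e^{-\psi_n(t+\tau)}\Theta^g_\tau .
\end{gather*}
The variables $Z_n(\tau)$ are bounded in $L^2$, uniformly in $n$, $\tau$ and the point of $\cT$. Choosing optimally between the dates $s$ and $\theta$ gives
\begin{equation}\label{lowW}
W_n\ge\lambda E_1\quad\text{on }\cT.
\end{equation}

Conversely, for every $\gamma>0$ there is $L$ such that, for all large $n$, all points of $\cT$ and all $\tau\le\theta-t$,
\begin{equation}\label{upW}
\E\big\{Z_n(\tau)1_{\{t+\tau\ge L/n\}}\big\}\le\lambda E_1(t,g)+\gamma,\qquad
\E\big\{Z_n(\tau)1_{\{L/n\le t+\tau<\theta\}}\big\}\le\lambda E_K(t,g)+\gamma .
\end{equation}
To see this, take a small $\eta>0$. On $[L/n,\theta]$, outside the windows $[s-\eta,s+\eta]$ and $[\theta-\eta,\theta]$, we have $n\psi\ge c_0L\wedge c_\eta n$ for some $c_0,c_\eta>0$. Inside the windows $e^{-\psi_n}\le\lambda+C\eta$, and moving $t+\tau$ to the right end of its window changes $\Theta^g_\tau$ by $O(\eta)$ in $L^1$. Let $\Gamma:=\{t+\tau\le s+\eta\}$. The two expectations in \eqref{upW} are thus at most
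\[
\lambda\,\E\big\{K\Theta^g_{s+\eta-t}1_\Gamma+q\,\Theta^g_{\theta-t}1_{\Gamma^c}\big\}+C\eta+Ce^{-(c_0L\wedge c_\eta n)},
\]
with $q=1$ and $q=K$, respectively. Conditioning on $\F_{s+\eta-t}$ bounds the last expectation by \eqref{Eq} with $s+\eta$ in place of $s$. This tends to $E_q(t,g)$ as $\eta\to0$, uniformly on the compact set $\cT$. Choosing $\eta$, then $L$, then $n$, we get \eqref{upW}.\vspace{5pt}

\noindent\emph{Step 3: Exercise at the origin.} Call $(t,x,g)\in\cT$ an $n$-exercise point if $W_n(t,g)=Ke^{-n\psi(t)}$, that is, if $(\theta-t,g+S(t)\psi_n')\in\cS$. We show that $(0,0,h)$ is one for all large $n$.

Choose $\gamma>0$ and $0<y<\delta\wedge|x_-|\wedge x_+$ such that $\lambda E_1\le K-2\gamma$ at the points of $\cT$ with $t\le y$ and $|x|\le y$. Let $L$ be as in \eqref{upW}, start from $h$, and set $\rho:=\inf\{u:|M_u|=y\}\wedge L/n$. For large $n$ the process stays in $\cT$ up to $\rho$, so $\Theta_u\le e^{Cu}$ for $u\le\rho$. Let $\tau\le\theta$ be a stopping time. For large $n$ the following bounds hold, with positive constants independent of $n$ and $\tau$.
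\begin{itemize}
\item On $\{\tau<\rho\}$ we have $Z_n(\tau)\le Ke^{-(c_0n-C)\tau}\le K-c_1n\tau$, since $n\tau\le L$.
\item On $\{\tau\ge\rho,\ \rho=L/n\}$, \eqref{upW} gives $\E\{Z_n(\tau)|\F_\rho\}\le\Theta_\rho(K-\gamma)\le K-\gamma/2\le K-c_1n\rho$.
\item On $\{\tau\ge\rho,\ \rho<L/n\}$ we have $M_\rho^2=y^2$, so $\E\{Z_n(\tau)|\F_\rho\}\le C\le K-c_1n\rho+C'M_\rho^2$.
\end{itemize}
Since $\E\{M^2_{\tau\wedge\rho}\}\le\sup\phi^2\;\E\{\tau\wedge\rho\}$, we obtain for large $n$
\[
\E\{Z_n(\tau)\}\le K-\big(c_1n-C'\sup\phi^2\big)\E\{\tau\wedge\rho\}\le K .
\]

\noindent\emph{Step 4: The last exercise point.} For large $n$ the $n$-exercise points form a non-empty compact set. Let $(t_n,x_n,g_n)$ be one with $t_n$ maximal, and set
\[
\theta_n:=\theta-t_n,\qquad\hat g_n:=g_n+S(t_n)\psi_n' .
\]
Then $(\theta_n,\hat g_n)\in\cS$. By \eqref{lowW}, $Ke^{-n\psi(t_n)}\ge\lambda E_1(t_n,g_n)$. Since $E_1$ has a positive minimum on $\cT$, it follows that $t_n\to0$. By \eqref{tube}, $x_n$ is at distance at least $c$ from $x_\pm$. So the time $\rho_n$ described in \eqref{inv} is a.s.~positive, and $\PP(\rho_n<L/n)\to0$ for every $L$.

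By the maximality of $t_n$, the process started from $(\theta_n,\hat g_n)$ does not visit $\cS$ during $(0,\rho_n]$. Let $\tau_n\ge\rho_n$ be its first visit at a positive time, or $\theta_n$ if there is none. The first visit from time $u>0$ on has expected payoff $\E\{Y_u\}$ and coincides with $\tau_n$ on $\{u\le\rho_n\}$. Letting $u\downarrow0$, we see that $\tau_n$ is optimal. Using it for the curve $\hat g_n-\eps k_0$, we get
\[
U(\theta_n,\hat g_n-\eps k_0)\ge K+\eps\,\E\big\{\kappa_{\theta_n}(\tau_n)\Theta^{\hat g_n}_{\tau_n}\tau_n\big\}.
\]
The last expectation is positive, which is the second property of a corner.\vspace{5pt}

\noindent\emph{Step 5: The time derivative.} Let $\Gamma_n:=\{\tau_n=\theta_n\}$. Apply \eqref{lowW} and the second bound in \eqref{upW}, with $\gamma=c$, at $(t_n,g_n)$:
\[
\lambda E_1\le\E\{Z_n(\tau_n)\}\le\lambda E_K+c+C\big(\PP(\rho_n<L/n)+\PP(\Gamma_n)\big)^{1/2}.
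\]
By \eqref{tube}, $\liminf_n\PP(\Gamma_n)>0$. For the horizon $\theta_n+\eps$, use $\tau_n$ outside $\Gamma_n$ and hold the bond to maturity on $\Gamma_n$. This gives
\begin{align*}
\liminf_{\eps\downarrow0}\frac{U(\theta_n+\eps,\hat g_n)-K}{\eps}&\ge-\E\big\{\Theta^{\hat g_n}_{\theta_n}r^{\hat g_n}_{\theta_n}(0)1_{\Gamma_n}\big\}\\
&=-\lambda e^{\psi_n(t_n)}\,\E\big\{\Theta^{g_n}_{\theta_n}\big(r^{g_n}_{\theta_n}(0)+\psi_n'(\theta)\big)1_{\Gamma_n}\big\}.
\end{align*}
Here $\E|\Theta^{g_n}_{\theta_n}r^{g_n}_{\theta_n}(0)|$ is bounded, $\E\{\Theta^{g_n}_{\theta_n}1_{\Gamma_n}\}\ge\PP(\Gamma_n)^2/\E\{1/\Theta^{g_n}_{\theta_n}\}$ stays away from zero, and $\psi_n'(\theta)\to-\infty$. So the right-hand side is positive for large $n$, and $(\theta_n,\hat g_n)$ is a corner.
\end{proof}

\end{document}
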